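# Conditional Loss and Dynamo Action in the Training of Euler Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conditional Euler Generator (CEGEN) of Remlinger, Mikael and Elie fits a stochastic differential equation by sorting paths into cells and matching the moments of their next states. We ask whether its training, started next to the true model, converges to it. Back-propagation does not see paths change cell, so the update is not the gradient of the loss, even with infinite batches. We show that its linearization is governed by the induction operator of magnetohydrodynamics, with the drift as fluid velocity. For stationary data with additive noise, rich whitened generators are stable at every horizon if and only if the drift is not a kinematic dynamo. For small time steps they are therefore always stable in dimensions one and two. In dimension three we give an explicit drift, with arbitrarily small Lipschitz constant, for which almost every choice of features is unstable at infinitely many horizons. Detaching the previous state restores stability in every dimension.

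## 1 Introduction

Time series generators supply scenarios for hedging and risk measurement. An Euler generator is convenient for this purpose, because its drift and volatility can be inspected. Remlinger, Mikael and Elie (2021) train one without a discriminator. At each date they partition the state space and compare, cell by cell, the mean and covariance of the next real and generated states. Their guarantee concerns the coefficients of a generator whose loss is already small.

We ask whether the training algorithm keeps it small. Suppose that the model is well specified, the batches are infinite and the cells are fine. **Does the true model attract the training?**

The true model is a global minimum and the algorithm is written as a gradient descent, so one expects it to. But when a parameter moves, paths leave each cell and others replace them. The loss feels this exchange, while the derivative of a finite batch follows the paths that are already in the cell. It therefore carries their whole past sensitivity. This sensitivity is a vector that is transported and stretched by the drift and diffused by the noise, as a magnetic field is in a conducting fluid. Flows that make such a field grow are called *dynamos*.

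**Main Contributions:**

- We compute the linearized update at the true model, for any smooth parametrization and initial law (Proposition 4.1).
- For stationary data, we give necessary and sufficient stability criteria in terms of one operator. Its numerical radius governs arbitrary parametrizations and its spectral radius governs whitened ones (Theorem 4.2).
- We show that whitening suffices in dimensions one and two, and fails from dimension three on (Theorems 5.2 and 5.3). The failure does not require exploding gradients.
- We give a one-line remedy (Corollary 4.3), and show that the quantile variant of CEGEN can also be unstable (Proposition 5.4).

## 2 Related works

Remlinger et al. (2021) relate the value of the conditional loss to the error on the coefficients. Chen and Timofeyev (2020) study binned estimators of drift and diffusion that involve no training. We know of no earlier stability result for the training of CEGEN.

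It is classical that pathwise derivatives miss boundary terms at discontinuities (Glasserman, 2004; Lee et al., 2018; Suh et al., 2022). Here the bias vanishes at the true model, and the issue is whether it changes the stability of that point. Local analyses of this kind exist for GANs (Mescheder et al., 2018), and non-gradient updates also arise in drifting models (Franz et al., 2026). Exponential growth of the gradients of chaotic neural ODEs (Čukarska et al., 2026) is a different mechanism. The closest idea is the positive-real condition of Ljung (1977) for recursive identification with an approximate gradient. The link between Toeplitz positivity and the numerical radius goes back to Berger (1965).

From dynamo theory we borrow the planar anti-dynamo argument of Zeldovich (1957), and the flow and α-effect expansion of Roberts (1972). See Childress and Gilbert (1995) for models that alternate transport and diffusion, and Coti Zelati et al. (2025) for a rigorous treatment of the α-effect. We prove the versions needed for Euler chains and claim no new dynamo mechanism. Our contribution is that dynamo action decides whether the generator can be trained.

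## 3 Problem formulation

**Data.** With time step $\tau$ and horizon $N$, the data follow
$$X_{n+1}=F(X_n)+\sqrt\tau\,\sigma Z_{n+1},\qquad F(x)=x+\tau b(x),\qquad 0\le n<N,$$
in $\mathbb R^d$. The $Z_n$ are standard Gaussian vectors, independent of each other and of $X_0$. The matrix $\sigma$ is constant and invertible. The drift is smooth, with bounded derivatives of every order at least one. We write $J=I+\tau\nabla b$ for the Jacobian matrix of $F$. The initial state may be deterministic, and satisfies $\mathbb E e^{c|X_0|^2}<\infty$ for some $c>0$.

**Euler generator.** The generator has the same initial law and the true volatility:
$$Y_{n+1}=Y_n+\tau b_n^\theta(Y_n)+\sqrt\tau\,\sigma Z_{n+1},\qquad \theta\in\mathbb R^q .$$
A *model* is a family $b_n^\theta(x)$, smooth in $(\theta,x)$, with $b_n^{\theta^*}=b$. We assume that it and all its derivatives grow at most linearly in $x$, uniformly for $\theta$ near $\theta^*$. Its *features* are $g_{\alpha,n}=\partial_{\theta_\alpha}b_n^\theta|_{\theta^*}$.

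**Conditional loss.** At each date we fix a finite partition $\mathcal I_n$, common to both processes. Its cells have Lebesgue-null boundaries and probabilities $p_{n,I}=\mathbb P(X_n\in I)>0$. Let $m_{n,I}(\theta)$ and $\Sigma_{n,I}(\theta)$ be the mean and covariance of $Y_{n+1}$ given $Y_n\in I$. A star marks their values for the data. With $\mathcal B$ the Bures distance,
$$\ell(\theta)=\frac12\sum_{n=0}^{N-1}\sum_{I\in\mathcal I_n}p_{n,I}\Big(|m_{n,I}-m^*_{n,I}|^2+\mathcal B^2(\Sigma^*_{n,I},\Sigma_{n,I})\Big).$$
For $K$ equally likely cells per date, this is the CEGEN loss divided by $2K$. A sequence of partitions *becomes fine* if, for each $n$, the diameter of the cell containing $X_n$ tends to zero in probability.

**Training.** CEGEN differentiates the empirical loss of a batch. For a given $\theta$, the cell of each path is almost surely locally constant in $\theta$. By the law of large numbers, the batch gradient converges almost surely to a vector $G(\theta)$ as the batch grows. This vector is obtained from the chain rule for $\nabla\ell$ by replacing $\partial_\alpha m$ and $\partial_\alpha\Sigma$ with the *frozen derivatives*
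$$\tilde\partial_\alpha m=\mathbb E[\partial_\alpha Y_{n+1}\mid Y_n\in I],\qquad
\tilde\partial_\alpha\Sigma=\operatorname{Cov}(\partial_\alpha Y_{n+1},Y_{n+1}\mid Y_n\in I)+\text{transpose}.\tag{1}$$
We study the iteration $\theta\leftarrow\theta-\gamma G(\theta)$.

## 4 Stability of Euler Generators

### 4.1 The update near the true model

Define $\eta^\alpha_0=0$ and $\eta^\alpha_{n+1}=J(X_n)\eta^\alpha_n+g_{\alpha,n}(X_n)$, so that $\partial_\alpha Y_n=\tau\eta_n^\alpha$ at $\theta^*$. Set
$$\Gamma_{\alpha\beta}=\sum_{n<N}\mathbb E\big[g_{\alpha,n}(X_n)\cdot g_{\beta,n}(X_n)\big],\qquad
A_{\alpha\beta}=\sum_{n<N}\mathbb E\big[\eta^\alpha_{n+1}\cdot g_{\beta,n}(X_n)\big].$$
A model is *nondegenerate* if $\Gamma$ is positive definite. It is *stable* if all eigenvalues of $A$ have positive real part, and *unstable* if one has negative real part.

**Proposition 4.1.** *The maps $\ell$ and $G$ are smooth near $\theta^*$, and $G(\theta^*)=0$. As the partitions become fine,*
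$$\nabla^2\ell(\theta^*)\to\tau^2\Gamma,\qquad DG(\theta^*)\to\tau^2A .$$
*For all sufficiently fine partitions, and then all sufficiently small $\gamma>0$:*

1. *If the model is stable, training started near $\theta^*$ converges to it geometrically.*
2. *If the model is unstable, $\theta^*$ has a neighbourhood that training leaves from Lebesgue-almost every initial value.*

An unstable nondegenerate model thus drives training away from a nondegenerate global minimum of its own loss.

### 4.2 Theoretical guarantee

Let $\mathsf H$ be convolution with $\mathcal N(0,\tau\sigma\sigma^\top)$. The transition operator of the data is $Pf=(\mathsf Hf)\circ F$.

**Assumption (S).** Either $E=\mathbb R^d$, or $E$ is a flat torus and the drift and all features are periodic. The law $\pi$ of $X_0$ in $E$ is invariant, and $P$ is compact on $L^2(\pi)$.

Compactness holds on the torus. It also holds for mean-reverting drifts $b(x)=-\kappa x+O(1)$ with $0<\kappa\tau<1$ (Appendix A.2). In the periodic case the loss is still computed in $\mathbb R^d$.

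On $\mathbb L=L^2(\pi;\mathbb C^d)$, with inner product antilinear in its first argument, define the compact operator
$$Rf=P(J^\top f).$$
Let $\rho$ be its spectral radius and $w=\sup_{\|f\|=1}|\langle f,Rf\rangle|$ its numerical radius. The Markov property gives
$$A_{\alpha\beta}=\sum_{0\le j\le n<N}\langle g_{\alpha,j},R^{n-j}g_{\beta,n}\rangle.\tag{2}$$

The operator $R$ has the same nonzero eigenvalues as $S=J^\top P$. When $\tau\|\nabla b\|_\infty<1$, the map $F$ is a diffeomorphism, and the transpose of $S$ for Lebesgue measure is
$$B\mapsto \mathsf HF_*B,\qquad F_*B=(JB/\det J)\circ F^{-1}.\tag{3}$$
For $d=3$, $\sigma=\sqrt2\,I$ and $\operatorname{div}B=0$, this is one splitting step of the magnetic induction equation $\partial_tB=\operatorname{curl}(b\times B)+\Delta B$. We therefore call $b$ a **dynamo** if $\rho>1$.

Fix a real orthonormal basis $(e_\alpha)$ of $\mathbb L$, made of smooth fields that are bounded with all their derivatives. Let $\psi_1,\dots,\psi_p$ be orthonormal vectors in $\mathbb R^N$, called time profiles. The *whitened model* of size $L$ is
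$$b_n^\theta=b+\sum_{a\le p}\sum_{\alpha\le L}\theta_{a\alpha}\,\psi_a(n)\,e_\alpha .$$
It has $\Gamma=I$, so its loss is perfectly conditioned in the fine limit.

**Theorem 4.2.** *Assume (S).*

1. *An unstable model exists at some horizon if and only if $w>1$. One parameter then suffices.*
2. *If $b$ is not a dynamo, then for every horizon and all time profiles, the whitened model is stable for all large $L$.*
3. *If $b$ is a dynamo, then for some horizon and a single time profile, the whitened model is unstable for all large $L$. The profile can be taken constant if and only if $R$ has an eigenvalue $z$ with $|z|>1$ and $z\notin(1,\infty)$.*

Time-homogeneous whitened generators thus fail precisely on *oscillatory* dynamos.

### 4.3 Detached algorithm

The remedy is to stop differentiation at the previous state.

> **Algorithm 1 (detached CEGEN).** In the simulation loop, set $\bar y=\texttt{stop\_gradient}(y_n)$ and $y_{n+1}=\bar y+\tau b^\theta_n(\bar y)+\sqrt\tau\,\sigma z$. Compute the loss and update $\theta$ as before.

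The samples and the value of the loss are unchanged.

**Corollary 4.3.** *For Algorithm 1, the Jacobian of the update at $\theta^*$ tends to $\tau^2\Gamma$. Conclusion 1 of Proposition 4.1 therefore holds for every nondegenerate model, in every dimension, without Assumption (S).*

## 5 Case Study

### 5.1 Contracting and one-dimensional linear drifts

**Proposition 5.1.** *The initial law is arbitrary.*

1. *If $\|J(x)\|\le1$ for all $x$, then $A+A^\top\ge\Gamma$. Every nondegenerate model is stable.*
2. *Let $d=1$, $b(x)=rx$ with $r>0$, and $\Theta=(1+r\tau)\cos\frac{\pi}{N+1}$. If $\Theta<1$, every nondegenerate model is stable. If $\Theta>1$, some model $b_n^\theta(x)=rx+\theta\psi(n)$ is unstable.*

The Ornstein–Uhlenbeck benchmark of Remlinger et al. falls under the first case. Their Black–Scholes drift, taken here with additive noise, has $r=0.8$, $N=30$ and $N\tau=0.25$. This gives $\Theta\approx1.0015$, just beyond the threshold.

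### 5.2 Scaling the dimension

**Theorem 5.2.** *Assume (S), $d\le2$ and $\tau\|\nabla b\|_\infty<1$. Then $b$ is not a dynamo. Large whitened models are stable at every horizon.*

In dimension three, take $\sigma=\sqrt2\,I$ and
$$b=\varepsilon u+(0,0,c),\qquad u(x)=(\sin x_2,\ \sin x_1,\ \cos x_1-\cos x_2).\tag{4}$$
Put $k=\varepsilon^2/2$. Let $E$ be the torus with periods $2\pi,2\pi,2\pi/k$, and start from the invariant law. Let $\mathcal T_L$ be the space of real trigonometric polynomial vector fields on $E$ of degree at most $L$.

**Theorem 5.3.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $0<\tau\le1$.*

1. *The drift (4) is a dynamo for every $c$.*
2. *For all but countably many $c$, there is $L_0$ with the following property. For every $L\ge L_0$, every $q\ge1$ and almost every $(g_1,\dots,g_q)\in\mathcal T_L^q$, there are infinitely many horizons at which every model with these time-independent features is unstable. At these horizons it is also unstable for a nonempty open set of deterministic starting points.*
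3. *Fix a maturity $T\in(0,1]$ and let $\tau=T/N$. For every large $N$ there is $c$, bounded independently of $N$, for which all large time-homogeneous whitened models are unstable.*

In the third statement, every product of Jacobians along a path has norm at most $e^{2\varepsilon}$. Gradients do not explode, and training still fails. In the plane, by contrast, Theorem 5.2 allows arbitrarily large accumulated stretching. Appending independent Brownian coordinates to (4) gives dynamos in every dimension $d\ge3$.

### 5.3 Conditioning by disjoint quantiles

The results above concern a common partition, as in the main text of Remlinger et al. Their experiments use a variant from their Appendix C. It conditions on one coordinate at a time and sorts each process into its own $K$ quantile cells. The large-batch update is again given by (1), with the quantile cells of $Y$. These cells move with $\theta$, so Proposition 4.1 does not apply. Instability nevertheless occurs.

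**Proposition 5.4.** *Let $d=2$, $X_0=0$, $b=0$, $\sigma=\operatorname{diag}(3,1)$ and $b^\theta(x)=\theta\,(x_2,-\tfrac29x_1)$. For every $K\ge2$ and all large $N$, the update of the quantile variant satisfies $G(0)=0$ and $G'(0)<0$. The true model is repelling for every learning rate.*

## Conclusion

A small conditional loss need not remain small under CEGEN training. For stationary data and rich whitened models, the obstruction is exactly dynamo action, which first appears in dimension three. Detaching the previous state removes it.

Our results are local and concern additive noise and the large-batch limit. The growth rate in (4) is small, and we have not measured the effect on real data. State-dependent true volatility and a full criterion for the quantile variant remain open.

## Broader impact

A generator used in risk management can be well specified and well initialized, and still drift away during training. More data does not correct this. Algorithm 1 is a cheap precaution when the cells are fixed.

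## References

- Berger, C. A. (1965). A strange dilation theorem. *Notices AMS* 12.
- Bhatia, R., Jain, T., Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37.
- Chen, X., Timofeyev, I. (2020). Non-parametric estimation of stochastic differential equations from stationary time-series. arXiv:2007.08054.
- Childress, S., Gilbert, A. D. (1995). *Stretch, Twist, Fold: The Fast Dynamo.* Springer.
- Coti Zelati, M., Sorella, M., Villringer, D. (2025). Alpha-unstable flows and the fast dynamo problem. arXiv:2504.00855.
- Čukarska, A., et al. (2026). Data-driven random-feature approximation of Koopman generators of nonlinear continuous-time systems. arXiv:2610.39897.
- Flajolet, P., Sedgewick, R. (2009). *Analytic Combinatorics.* Cambridge University Press.
- Franz, L. T., et al. (2026). Drifting fields are not conservative. arXiv:2604.06333.
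- Glasserman, P. (2004). *Monte Carlo Methods in Financial Engineering.* Springer.
- Kato, T. (1976). *Perturbation Theory for Linear Operators.* Springer.
- Lee, W., Yu, H., Yang, H. (2018). Reparameterization gradient for non-differentiable models. *NeurIPS.*
- Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Trans. Automat. Control* 22.
- Mescheder, L., Geiger, A., Nowozin, S. (2018). Which training methods for GANs do actually converge? *ICML.*
- Remlinger, C., Mikael, J., Elie, R. (2021). Conditional loss and deep Euler scheme for time series generation. arXiv:2102.05313.
- Roberts, G. O. (1972). Dynamo action of fluid motions with two-dimensional periodicity. *Phil. Trans. R. Soc. A* 271.
- Shub, M. (1987). *Global Stability of Dynamical Systems.* Springer.
- Suh, H. J., Simchowitz, M., Zhang, K., Tedrake, R. (2022). Do differentiable simulators give better policy gradients? *ICML.*
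- Zeldovich, Ya. B. (1957). The magnetic field in the two-dimensional motion of a conducting turbulent liquid. *Sov. Phys. JETP* 4.

## A Material of Section 4

### A.1 Proofs of Proposition 4.1 and Corollary 4.3

**Smoothness.** The moments entering $\ell$ and $G$ are rational functions of expectations $\mathbb E[\varphi_\theta(Y)1_I(Y_n)]$. Here $\varphi_\theta$ and its $\theta$-derivatives grow polynomially in the path. Such an expectation equals $\mathbb E[\varphi_\theta(X)1_I(X_n)\mathcal E_\theta]$, where
$$\mathcal E_\theta=\exp\sum_{j<N}\big(\nu_j\cdot Z_{j+1}-\tfrac12|\nu_j|^2\big),\qquad \nu_j=\sqrt\tau\,\sigma^{-1}(b^\theta_j-b)(X_j).$$
Since $\log\mathcal E_\theta\le C|\theta-\theta^*|(1+|X_0|^2+\sum|Z_j|^2)$, we may differentiate under the expectation near $\theta^*$. All conditional covariances are at least $\tau\sigma\sigma^\top$, and $\mathcal B^2$ is smooth on positive definite matrices.

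**The Jacobian.** Each summand of $\ell$ is minimal at $(m^*,\Sigma^*)$. Hence $G(\theta^*)=0$ and
$$\partial_\beta G_\alpha(\theta^*)=\sum_{n,I}p_{n,I}\Big(\tilde\partial_\alpha m\cdot\partial_\beta m+Q(\tilde\partial_\alpha\Sigma,\partial_\beta\Sigma)\Big),\tag{5}$$
where $Q$ is the Hessian of $\frac12\mathcal B^2(\Sigma^*,\cdot)$ at $\Sigma^*$. In an eigenbasis of $\Sigma^*$, with eigenvalues $\lambda_a$,
$$Q(U,V)=\frac12\sum_{a,a'}\frac{U_{aa'}V_{aa'}}{\lambda_a+\lambda_{a'}}\tag{6}$$
(Bhatia et al., 2019). This form is bounded uniformly over cells and partitions. The Hessian of $\ell$ is (5) without tildes.

**Fine partitions.** Write $\mathbb E_I$ and $\operatorname{Cov}_I$ for conditioning on the cell of $X_n$. If $\varphi(X_n)\in L^r$ with $1\le r<\infty$, then $\mathbb E_I\varphi(X_n)\to\varphi(X_n)$ in $L^r$. This is clear for continuous compactly supported $\varphi$, and extends by density. In particular $\zeta=F(X_n)-\mathbb E_IF(X_n)$ tends to zero in every $L^r$.

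Let $s=\sqrt\tau\sum_{j<n}\sigma^{-1}g_{\beta,j}(X_j)\cdot Z_{j+1}$, which has all moments, and write $g=g_{\beta,n}(X_n)$. At $\theta^*$,
$$\partial_\beta m=\tau\mathbb E_Ig+\mathbb E_I[\zeta s],\qquad
\partial_\beta\Sigma=\tau\mathbb E_I[g\zeta^\top+\zeta g^\top]+\operatorname{Cov}_I(\zeta\zeta^\top,s).$$
Since $\eta^\alpha_{n+1}$ is independent of $Z_{n+1}$ jointly with $X_n$,
$$\tilde\partial_\alpha m=\tau\mathbb E_I\eta^\alpha_{n+1},\qquad
\tilde\partial_\alpha\Sigma=\tau\mathbb E_I\big[\eta^\alpha_{n+1}\zeta^\top+\zeta(\eta^\alpha_{n+1})^\top\big].$$
By Hölder's inequality, $\partial_\beta m-\tau\mathbb E_Ig$, $\partial_\beta\Sigma$ and $\tilde\partial_\alpha\Sigma$ tend to zero in $L^2$. Date $n$ thus contributes $\tau^2\mathbb E[\eta^\alpha_{n+1}\cdot\mathbb E_Ig]+o(1)$ to (5), which gives the limit $\tau^2A$. The same estimates give $\tau^2\Gamma$ for the Hessian. Detaching replaces $\eta^\alpha_{n+1}$ by $g_{\alpha,n}(X_n)$, which proves Corollary 4.3.

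**Dynamics.** Eigenvalues depend continuously on the matrix. In the stable case, $I-\gamma DG(\theta^*)$ has spectral radius below one for small $\gamma$, so the iteration is a local contraction in a suitable norm.

In the unstable case, the iteration is a local diffeomorphism for small $\gamma$, and its derivative has an eigenvalue of modulus above one. By the centre-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose forward orbits stay in a small neighbourhood lie on a $C^1$ submanifold of positive codimension. ∎

**Remark.** Training the volatility too does not remove an instability. Give it separate parameters, with bounded derivatives and true value $\sigma$. For a volatility parameter $\beta$, with $s$ now its likelihood score, $\partial_\beta m=\mathbb E_I[\zeta s]\to0$ and $\partial_\beta\Sigma$ stays bounded in $L^2$. For a drift parameter $\alpha$, $\tilde\partial_\alpha\Sigma\to0$. So (5) is asymptotically block triangular, with $\tau^2A$ as a diagonal block.

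### A.2 On Assumption (S)

On the torus the transition density $p(x,y)$ is bounded above and below. So is the density of $\pi$, and $P$ is Hilbert–Schmidt.

Now let $b(x)=-\kappa x+O(1)$. Let $p_0$ and $\pi_0$ be the Gaussian kernel and invariant density for the drift $-\kappa x$. Driven by the same noise, the two stationary chains stay at bounded distance. For bounded $|x-x'|$ we have $p(x,y)=p_0(x',y)e^{O(1+|x'|+|y|)}$. Integrating gives $\pi(y)=\pi_0(y)e^{O(1+|y|)}$. Therefore $p(x,y)^2\pi(x)/\pi(y)$ is an integrable Gaussian function times $e^{O(1+|x|+|y|)}$, and $P$ is again Hilbert–Schmidt.

### A.3 Two elementary facts

If $\eta_0=0$ and $\eta_{n+1}=J_n\eta_n+y_n$, expanding $|J_n\eta_n|^2=|\eta_{n+1}-y_n|^2$ gives
$$2\operatorname{Re}\sum_{n<N}\overline{\eta_{n+1}}\cdot y_n=\sum_{n<N}|y_n|^2+|\eta_N|^2+\sum_{n<N}\big(|\eta_n|^2-|J_n\eta_n|^2\big).\tag{7}$$

**Lemma A.1.** *Suppose that a convergent real power series extends meromorphically to the open unit disc, with at least one pole and no pole in $(0,1)$. Then infinitely many of its coefficients are negative.*

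*Proof.* Otherwise, subtract a polynomial to make all coefficients nonnegative. Pringsheim's theorem says that such a series is singular at the positive point of its circle of convergence (Flajolet and Sedgewick, 2009, Theorem IV.6). That point lies in $(0,1)$. ∎

### A.4 Proof of Theorem 4.2

**Statement 1.** For $v\in\mathbb R^q$, put $g_n=\sum_\alpha v_\alpha g_{\alpha,n}$, $h_j=\sum_{n=j}^{N-1}R^{n-j}g_n$ and $h_N=0$. Then $g_j=h_j-Rh_{j+1}$, and (2) gives
$$v^\top Av=\sum_j\|h_j\|^2-\operatorname{Re}\sum_j\langle h_j,Rh_{j+1}\rangle.\tag{8}$$
With $\hat h(\omega)=\sum_je^{ij\omega}h_j$, the last sum is the average over $\omega$ of $e^{-i\omega}\langle\hat h,R\hat h\rangle$. Its modulus is at most $w\sum\|h_j\|^2$. If $w\le1$, then $A+A^\top\ge0$, so no eigenvalue has negative real part.

If $w>1$, choose a smooth compactly supported unit field $h$ with $\langle h,Rh\rangle=w'e^{-i\omega}$ and $w'>1$. For $h_j=e^{ij\omega}h$, $j<N$, the right side of (8) is $N-(N-1)w'$. This is negative for large $N$. Since $R$ is real, it is the sum of the values at $(\operatorname{Re}h_j)$ and $(\operatorname{Im}h_j)$, and one of them is negative. For that real sequence, the model $b_j^\theta=b+\theta(h_j-Rh_{j+1})$ is unstable.

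**Reduction for whitened models.** Define $p\times p$ matrices
$$(C_l)_{aa'}=\sum_{j=0}^{N-1-l}\psi_a(j)\psi_{a'}(j+l),\qquad C(z)=\sum_{l<N}C_lz^l,$$
so that $C_0=I$. Let $\Pi_L$ be the orthogonal projection onto the span of $e_1,\dots,e_L$. By (2), the spectrum of
$$\mathcal A_L=I+\sum_{1\le l<N}C_l\otimes\Pi_LR^l\Pi_L$$
on $\mathbb C^p\otimes\mathbb L$ consists of $1$ and the eigenvalues of $A$. Since $R$ is compact, $\mathcal A_L$ converges in norm to $\mathcal A=\sum_lC_l\otimes R^l$, and $\mathcal A-I$ is compact.

Under small norm perturbations the spectrum is upper semicontinuous and isolated eigenvalues persist (Kato, 1976, §IV.3). Large models are therefore stable if the spectrum of $\mathcal A$ lies in the open right half-plane. They are unstable if it meets the open left half-plane.

**Statement 2.** Let $|z|\le1$ and $\xi\in\mathbb C^p$. Apply (7) with $J_n=\bar z$ and $y=\sum_a\xi_a\psi_a$. This gives $\operatorname{Re}\xi^*C(z)\xi\ge|\xi|^2/2$.

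If $\operatorname{Re}\lambda\le0$, then $C(z)-\lambda$ is invertible on the closed unit disc. Its inverse is a power series $\sum K_lz^l$ with radius of convergence above one. As $\rho\le1$, the series $\sum K_l\otimes R^l$ converges and inverts $\mathcal A-\lambda$.

**Statement 3.** With one profile, the spectrum of $\mathcal A=C(R)$ is the image under $C$ of the spectrum of $R$. For the constant profile, $C=\phi_N/N$, where
$$\phi_N(z)=\sum_{l<N}(N-l)z^l,\qquad\sum_{N\ge1}\phi_N(z)t^{N-1}=\frac1{(1-t)^2(1-zt)}.\tag{9}$$
Let $z$ be an eigenvalue with $|z|>1$ and $z\notin(1,\infty)$. Lemma A.1, applied to $\phi_N(z)+\phi_N(\bar z)$, shows that $\operatorname{Re}\phi_N(z)<0$ for infinitely many $N$.

Otherwise all eigenvalues outside the closed disc are positive reals. There $\phi_N>0$, so the constant profile is stable at every horizon. For such an eigenvalue $z>1$, take instead $\psi=(1,0,\dots,0,-1)/\sqrt2$. Then $C(z)=1-z^{N-1}/2$, which is negative for large $N$. ∎

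## B Material of Section 5

### B.1 Proof of Proposition 5.1

For $v\in\mathbb R^q$, apply (7) along each path with $J_n=J(X_n)$ and $y_n=\sum_\alpha v_\alpha g_{\alpha,n}(X_n)$. Taking expectations proves statement 1.

In statement 2, $y_n=\eta_{n+1}-(1+r\tau)\eta_n$, so
$$v^\top Av=\mathbb E\Big[\sum_{n=1}^N\eta_n^2-(1+r\tau)\sum_{n=1}^{N-1}\eta_n\eta_{n+1}\Big].$$
This tridiagonal form has smallest eigenvalue $1-\Theta$, with eigenvector $\eta_n=\sin\frac{\pi n}{N+1}$. If $\Theta<1$, the expectation is positive unless $y=0$ almost surely. If $\Theta>1$, take $\psi(n)=\eta_{n+1}-(1+r\tau)\eta_n$ for this eigenvector. ∎

### B.2 Proof of Theorem 5.2

Suppose that $S$ has an eigenvalue $z$ with $|z|>1$. By compactness, so does its transpose for the bilinear pairing $\int f\cdot g\,d\pi$. The law $\pi=\pi P$ has a density. Multiplying an eigenvector of the transpose by this density, we get a nonzero field $B\in L^1(E;\mathbb C^d)$ with
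$$zB=\mathsf HF_*B .$$
Since $F_*B\in L^1$, the field $B$ is smooth and all its derivatives are integrable.

For a test function $\varphi$ we have $S\nabla\varphi=\nabla P\varphi$. Hence $z\int\varphi\operatorname{div}B=\int P\varphi\operatorname{div}B$. As $P$ contracts the supremum norm, $|z|\,\|\operatorname{div}B\|_1\le\|\operatorname{div}B\|_1$. Thus $\operatorname{div}B=0$.

On the torus it follows that $z\int B=\int B+\tau\int(B\cdot\nabla)b=\int B$, so $B$ has mean zero.

If $d=1$, then $B$ is constant. It is integrable on $\mathbb R$ or has mean zero on the circle, so it vanishes.

If $d=2$, then $B=\nabla^\perp\chi=(\partial_2\chi,-\partial_1\chi)$ for a bounded function $\chi$. On the torus, $\chi$ is periodic because $B$ has mean zero. On $\mathbb R^2$, take $\chi(x)=\int_{-\infty}^{x_2}B_1(x_1,y)\,dy$, which is bounded by $\|\partial_1B_1\|_1$.

The rotation $\Omega$ by a right angle satisfies $J\Omega J^\top=(\det J)\Omega$. This gives $F_*\nabla^\perp\chi=\nabla^\perp(\chi\circ F^{-1})$, and therefore
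$$z\chi=\mathsf H(\chi\circ F^{-1})+\text{constant}.$$
Neither composition nor averaging increases $\sup_{x,y}|\chi(x)-\chi(y)|$. Since $|z|>1$, $\chi$ is constant and $B=0$, a contradiction. ∎

### B.3 A growing mode

**Lemma B.1.** *For the drift (4) with $c=0$, $\varepsilon\le\varepsilon_0$ and $\tau\le1$, the operator $S$ has an eigenfunction of the form $e^{ikx_3}f(x_1,x_2)$. Its eigenvalue is $e^{\tau\lambda}$, with $\operatorname{Re}\lambda\ge\varepsilon^4/5$ and $|\lambda|\le\varepsilon^4$.*

*Proof.* All constants below are absolute. Write $y=(x_1,x_2)$ and $b_\perp=(b_1,b_2)$, and let $[\,\cdot\,]$ denote the mean over the two-dimensional torus.

**Reduction to a $3\times3$ matrix.** For $g(y)\in\mathbb C^3$, set
$$V_kg=\tau^{-1}\big(e^{ik\tau b_3}J^\top g(y+\tau b_\perp)-g\big).$$
We have $S=F^*\mathsf H$, where $F^*f=J^\top f\circ F$ and $\mathsf H=e^{\tau\Delta}$. The map $F^*$ sends an eigenfunction of $\mathsf HF^*$ with nonzero eigenvalue to an eigenfunction of $S$, and preserves the required form. The field $e^{ikx_3}g$ is an eigenfunction of $\mathsf HF^*$, with eigenvalue $e^{-\tau k^2}(1+\tau\mu)$, when $g\neq0$ and
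$$e^{\tau\Delta_y}(g+\tau V_kg)=(1+\tau\mu)g.\tag{10}$$

For $|\mu|\le1/4$, let $D$ be the Fourier multiplier that vanishes at frequency zero and equals
$$\frac{\tau}{(1+\tau\mu)e^{\tau|\xi|^2}-1}$$
at $\xi\in\mathbb Z^2\setminus\{0\}$. Since $1-\tau/4\ge e^{-\tau/2}$, its modulus is at most $2/|\xi|^2$. Thus $D:L^2\to W^{1,2}$ is uniformly bounded and analytic in $\mu$. With $v=[g]$, equation (10) reads
$$g=v+DV_kg,\qquad[V_kg]=\mu v.$$

The maps $y\mapsto y+t\tau b_\perp$, $0\le t\le1$, are diffeomorphisms with Jacobians close to one. Integrating along them gives $\|V_0\|\le C\varepsilon$ as an operator $W^{1,2}\to L^2$. In the same norm,
$$V_k=V_0+ikb_3(I+\tau V_0)+O(k^2\varepsilon^2).\tag{11}$$
For small $\varepsilon$ the first equation is solved by a Neumann series. It remains to solve $\det(\mu-M(\mu))=0$, where
$$M(\mu)v=\sum_{n\ge0}\big[V_k(DV_k)^nv\big].$$

**Expansion.** For a constant vector $v$, $V_0v=\nabla(b\cdot v)$. Both $V_0$ and $D$ preserve gradients of periodic functions of $y$, and these have mean zero. Every term of $M$ therefore vanishes when $V_k$ is replaced by $V_0$. By (11), term $n$ has norm at most $(n+1)k(C\varepsilon)^{n+1}$. The terms with $n\ge2$ sum to $O(\varepsilon^5)$.

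Define
$$\Lambda v=[u_3\nabla(u\cdot v)]=\tfrac12(v_2,-v_1,0).$$
Since $[u_3]=0$, the term $n=0$ is $ik\varepsilon^2\tau\Lambda v+O(\varepsilon^6)$.

The term $n=1$ is $ik[b_3DV_0v]+ik[V_0D(b_3v)]+O(\varepsilon^5)$. The fields $V_0v$ and $b_3v$ contain only frequencies $|\xi|=1$. On them $D$ is the scalar $\delta=\tau/(e^\tau-1)+O(|\mu|)$. Also $u\cdot\nabla u_3=0$, so $V_0(u_3v)=\varepsilon u_3\nabla(u\cdot v)+O(\varepsilon^2)$. This term therefore equals $2ik\varepsilon^2\delta\Lambda v+O(\varepsilon^5)$.

For $|\mu|\le\varepsilon^4$ we obtain
$$M(\mu)=\beta\varepsilon^4\,i\Lambda+O(\varepsilon^5),\qquad\beta=\tfrac\tau2\coth\tfrac\tau2\in[1,1.1].$$

**The root.** The eigenvalues of $i\Lambda$ are $0$ and $\pm\frac12$. Hence
$$\det(\mu-M(\mu))=\mu\big(\mu^2-\beta^2\varepsilon^8/4\big)+O(\varepsilon^{13}).$$
Apply Rouché's theorem on the circle $|\mu-\beta\varepsilon^4/2|=C'\varepsilon^5$, with $C'$ large and then $\varepsilon$ small. It gives a root $\mu=\beta\varepsilon^4/2+O(\varepsilon^5)$. The corresponding eigenvalue is $e^{\tau\lambda}$, with $\lambda=(\beta/2-1/4)\varepsilon^4+O(\varepsilon^5)$. ∎

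### B.4 Proof of Theorem 5.3

The operator $S$ commutes with translations in $x_3$. On fields $e^{ilkx_3}f(x_1,x_2)$, $l\in\mathbb Z$, the constant drift $c$ multiplies $S$ by $e^{ilkc\tau}$. Lemma B.1 therefore gives the eigenvalue
$$z=e^{\tau(\lambda+ikc)},\qquad|z|>1.$$
This proves **statement 1**.

**Statement 2.** We first exclude eigenvalues in $(1,\infty)$. Any eigenfunction has a nonzero component in one of the above sectors, and that component is again an eigenfunction.

For $l\ne0$ there are countably many nonzero eigenvalues at $c=0$. Each is rotated onto the real axis for only countably many $c$, and we discard these values.

For $l=0$ we have $(Sf)_3=Pf_3$. An eigenvalue of modulus above one thus forces $f_3=0$. Then $(f_1,f_2)$ is an eigenfunction for the planar drift $b_\perp$, which Theorem 5.2 excludes.

Write $A_N$ for the matrix at horizon $N$. By (2) and (9),
$$\sum_{N\ge1}(\operatorname{tr}A_N)\,t^{N-1}=\frac1{(1-t)^2}\sum_{\alpha\le q}\langle g_\alpha,(I-tR)^{-1}g_\alpha\rangle.$$
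This function is meromorphic in the unit disc and has no pole in $(0,1)$. Let $\Pi$ be the Riesz projection of $R$ at $z$, that is, the residue of its resolvent. The function has a pole at $1/z$ whenever
$$\sum_{\alpha\le q}\langle g_\alpha,\Pi g_\alpha\rangle\ne0.\tag{12}$$

Take a real orthonormal basis of $\mathbb L$ made of trigonometric polynomials. The sum of $\langle e,\Pi e\rangle$ over this basis is $\operatorname{rank}\Pi\ge1$. Some basis element, lying in some $\mathcal T_{L_0}$, therefore gives a nonzero value.

For $L\ge L_0$, the left side of (12) is then a nonzero polynomial on $\mathcal T_L^q$, so (12) holds almost everywhere. Lemma A.1 gives $\operatorname{tr}A_N<0$ for infinitely many $N$, and a negative trace implies instability.

Finally, the trace for the deterministic start $X_0=x$ is continuous in $x$, and its $\pi$-average is $\operatorname{tr}A_N$. It is thus negative on a nonempty open set.

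**Statement 3.** Choose $c$ with $kc=2\pi/T-\operatorname{Im}\lambda$. Then $z=e^{a+i\omega}$, where
$$\omega=2\pi/N,\qquad \frac{T\varepsilon^4}{5N}\le a\le\omega.$$
Summing (9) and using $z^N=e^{Na}$ gives
$$\phi_N(z)=\frac N{1-z}+\frac{e^{Na}-1}{z+z^{-1}-2}.$$
For large $N$ we have $\operatorname{Re}z=e^a\cos\omega>1$, so the first term has negative real part. So does the second, because
$$\operatorname{Re}(z+z^{-1})=2\cosh a\cos\omega\le2\cosh\omega\cos\omega<2.$$
The reduction in Appendix A.4 concludes. ∎

### B.5 Proof of Proposition 5.4

Rescaling $Y$ and $\theta$, we may take $\tau=1$. The generator is Gaussian, so all moments are smooth in $\theta$. As before, $G(0)=0$, and $G'(0)$ is given by (5), summed over both conditioning coordinates. The true derivatives now include the motion of the cells. Date $0$ contributes nothing.

Superscripts denote coordinates. At $\theta=0$,
$$\eta_n^1=\sum_{j<n}X_j^2,\qquad \eta_n^2=-\tfrac29\sum_{j<n}X^1_j .$$
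The variances of $X_n^1$ and $X_n^2$ are $c_1=9n$ and $c_2=n$. For dates in $\{n,n+1\}$,
$$\operatorname{Cov}(\eta^1,X^2)=a+O(n),\qquad\operatorname{Cov}(\eta^2,X^1)=a'+O(n),\qquad a=n^2/2,\quad a'=-2a,$$
and $\operatorname{Cov}(\eta^l,X^l)=0$ for $l=1,2$.

Let $\zeta$ and $v\in(0,1]$ be the mean and variance of a standard Gaussian in one of its quantile cells. Condition on the corresponding cell of $Y^1_n$. Gaussian regression gives
$$m=\zeta\varrho,\qquad\Sigma=\operatorname{Cov}(Y_{n+1})-(1-v)\varrho\varrho^\top,\qquad\varrho=\operatorname{Cov}(Y_{n+1},Y_n^1)/\operatorname{sd}(Y_n^1).$$
Only $m_2$ and $\Sigma_{12}=\Sigma_{21}$ have nonzero true derivatives. To leading order in $n$,
$$\partial m_2=\frac{\zeta(a+a')}{\sqrt{c_1}},\qquad\tilde\partial m_2=\frac{\zeta a'}{\sqrt{c_1}},\qquad\partial\Sigma_{12}=v(a+a'),\qquad\tilde\partial\Sigma_{12}=a+va',$$
and $\Sigma^*=\operatorname{diag}(vc_1,c_2)+O(1)$. By (6), the cell contributes
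$$(a+a')\Big(\frac{\zeta^2a'}{c_1}+\frac{v(a+va')}{vc_1+c_2}\Big)+O(n^2).$$
Conditioning on the second coordinate exchanges $(a,c_1)$ with $(a',c_2)$. The two contributions add up to
$$\frac{n^3}4\Big(-\frac79\zeta^2+\frac{v(2v-1)}{9v+1}+\frac{v(2-v)}{v+9}\Big)+O(n^2).$$
Each of the last two fractions is at most $1/9$.

The average of $|\zeta|$ over the cells is $\sqrt{2/\pi}$ for even $K$. For odd $K\ge3$ it is $\sqrt{2/\pi}\,e^{-x^2/2}$, where $x<0.44$ is the half-width of the central cell. In both cases it exceeds $0.72$, so the average of $\zeta^2$ exceeds $1/2$.

Date $n$ therefore contributes at most $-n^3/24+O(n^2)$ to $G'(0)$. The sum is negative for large $N$. ∎
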